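# How fast can branch and bound find the maximal element of a low-rank matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A dominant submatrix gives the maximal element of an $n\times n$ matrix of rank $r$ within a factor $r^2$. Goreinov, Oseledets, Savostyanov, Tyrtyshnikov and Zamarashkin proposed to refine this estimate by branch and bound. We determine how much such a method can save over comparing all elements. Let $\varepsilon$ be the relative accuracy and let $\lambda=r\log(1/\varepsilon)/\log n$. For large $n$, $r\le(\log n)^{2/3}$ and $1\le\lambda\le\sqrt r$, the worst-case cost is $n^{2-\Theta(1/\lambda)}$.

The lower bound needs no complexity assumption and allows any subdivision into blocks. Each block is charged for its rows and columns, and is bounded by an estimate from a class that includes the `maxvol` estimate, ellipsoids, and polyhedra with fewer than $10r$ facets. The upper bound is attained by a randomized algorithm built on `maxvol`.

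## 1 Introduction

Maximization of a sum of separable functions on a grid leads to the following problem. We are given $A=UV^T$, where $U$ and $V$ are real $n\times r$ matrices, and we want an element whose modulus is close to $|A|=\max_{ij}|a_{ij}|$.

In [1] it is shown that a dominant submatrix, found by the `maxvol` algorithm, contains an element of modulus at least $|A|/r^2$. That paper asks for a search of linear complexity. As future work it suggests splitting the domain and discarding the parts where the estimate is too small. How far can this plan be taken?

The answer depends on the quantity

$$\lambda=\frac{r\log(1/\varepsilon)}{\log n},$$

where $\varepsilon$ is the relative accuracy. For large $n$, $r\le(\log n)^{2/3}$ and $1\le\lambda\le\sqrt r$, we prove that the worst-case cost $W$ of branch and bound, in the model of Definitions 1 and 2, satisfies

$$n^{2-1300/\lambda}\le W\le n^{2-1/(200\lambda)}.\tag{1}$$

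The lower bound holds even if the maximum and the best subdivision are known in advance. The upper bound counts all arithmetic operations of an algorithm, in expectation. Thus linear cost is impossible for large $\lambda$, but a fixed power of $n$ can be saved as long as $\lambda$ is bounded, even when the rank grows.

The same problem is studied as maximum inner product search. For fixed $r$ it is solved exactly in $n^{2-\Theta(1/r)}$ operations [2, 3]; see [4] for a recent account. Approximation algorithms for small dimension [5, 6] involve $\varepsilon^{-\Theta(r)}=n^{\Theta(\lambda)}$, and so lose to direct comparison once $\lambda$ exceeds an absolute constant. The polynomial method [7] treats Boolean data, or approximates distances with a saving in the exponent that tends to zero with $\varepsilon$. Compared with these results, (1) raises the saving in the exponent from order $1/r$ to order $1/\lambda$.

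Under the Strong Exponential Time Hypothesis, the exact problem needs $n^{2-o(1)}$ operations when $r$ grows [8, 4]. This does not determine the order of the saving. The closest unconditional result is Erickson's $n^{4/3}$ bound for partitioning algorithms in dimension five [9], obtained by squaring inner products. Applied to the configurations of Brass and Knauer [10], his idea gives the exponent $2-O(1/\sqrt r)$ for the exact problem. This corresponds to the end point $\lambda=\sqrt r$ of our lower bound, and we do not claim that exponent as new. Our example uses the same squaring, but adds many squares to keep the elements small. What is new is the dependence on the accuracy and the proof that it is optimal.

### 1.1 Notation

The rows of $U$ and $V$ are $u_i$ and $v_j$, and $\rho=r+1$. A *block* $X\times Y$ is a product of arbitrary sets of row and column indices. Matrix inequalities, and differences between a number and a matrix, are taken element-wise. The *oscillation* of a block is the difference between its largest and smallest elements. Logarithms are natural, and $C$ denotes absolute constants that may differ from place to place. An arithmetic operation, a comparison and the choice of a random index each have unit cost.

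### 1.2 Definitions and basic lemmas

**Definition 1.** A block $X\times Y$ has a *bound of order $K$ at level $\theta$* if there are nonnegative vectors $\alpha_t,\beta_t$ such that

$$S\le\theta-A(X,Y)\le KS,\qquad S=\sum_{t=1}^K\alpha_t\beta_t^T .$$

It has an *ellipsoidal bound at level $\theta$* if the $u_i$, $i\in X$, lie in a possibly degenerate ellipsoid on which $\langle u,v_j\rangle\le\theta$ for all $j\in Y$.

By Farkas' lemma, enclosing the $u_i$ in a polyhedron given by $K-1$ inequalities yields a bound of order $K$. The estimate of [1] has order $2r+1$. Indeed, a dominant submatrix $A_\square$ of the block gives $a_{ij}=\sum_l c_{il}b_{lj}$, with at most $r$ terms, $|c_{il}|\le1$ and $\sum_l|b_{lj}|\le r^2|A_\square|$. For $\theta\ge r^2|A_\square|$, all terms in

$$\theta-a_{ij}=\Big(\theta-\sum_l|b_{lj}|\Big)+\sum_l(1-c_{il})b_{lj}^++\sum_l(1+c_{il})b_{lj}^-$$

are nonnegative, where $b^\pm$ are the positive and negative parts of $b$.

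**Definition 2.** An *$\varepsilon$-certificate* for $A$ is a family of blocks covering all positions, each with an ellipsoidal bound or a bound of order at most $10r$, at some level $\theta\le(1+\varepsilon)|A|$. Its *cost* is $\sum(|X|+|Y|)$. Let $W(n,r,\varepsilon)$ be the least cost of an $\varepsilon$-certificate, maximized over all $U,V$.

A branch-and-bound search with such estimates leaves a certificate behind. It consists of the discarded blocks and the elements examined one by one. The cost charges only for reading the rows of $U$ and $V$ in each block, as `maxvol` does. Methods that share this work between blocks, for instance through fast matrix multiplication, are outside the model.

Our first lemma applies `maxvol` to tensor powers of the rows. The use of tensor powers for this purpose follows Barvinok [11].

**Lemma 1.** *For any $m\times\rho$ matrix $Z$ one can find, in $O(64^\rho m)$ operations, a set $I$ of at most $4^\rho$ rows such that $|Zz|\le4|Z(I,:)z|$ for all $z$.*

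We call these rows *norming*.

**Proof.** Replace each row by the list of its monomials of degree $\rho$, and discard dependent columns. There remain $R\le\binom{2\rho-1}{\rho}\le4^\rho/2$ columns. Run `maxvol` [1], swapping rows while some coefficient exceeds 2 in modulus. Each swap at least doubles the volume and costs $O(mR)$.

If we start from Gaussian elimination with partial pivoting, the initial coefficients are at most $2^R$. By Hadamard's inequality the volume can grow by at most $(2^R\sqrt R)^R$, so there are $O(R^2)$ swaps.

The number $(Zz)_i^\rho$ is a linear function of the $i$-th new row. Hence $|Zz|^\rho\le2R\,|Z(I,:)z|^\rho$. $\square$

**Lemma 2.** *A block of oscillation at most $11\eta$ can be split into at most $C^\rho$ blocks of oscillation at most $\eta/6$, in $O(C^\rho n)$ operations.*

**Proof.** Subtract one element from the block and divide by $\eta$. The result has a known factorization with $\rho$ columns, and its elements have modulus at most 11. Measure the distance between columns by their largest difference on the norming rows. Choose greedily a maximal set of columns at pairwise distances above $1/100$. Comparing volumes of balls shows that it has at most $2201^\rho$ members.

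Assign each column to a member within distance $1/100$. Two columns of one group then differ by at most $0.08$ in every row. Group the rows in the same way. The oscillation on a product of groups is at most $0.16<1/6$. $\square$

The next lemma says that a convex polytope has few essentially different large caps. It is a form of the economic cap covering of Bárány and Larman [12]; coverings with constants exponential in the dimension appear in [13]. We give a direct proof.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $P\subset\mathbb R^r$ be a convex polytope with nonempty interior, and let $t\ge1$. The affine functions $f$ satisfying*

$$f\ge0\text{ on }P,\qquad \operatorname{vol}\{x\in P:f(x)\le2\}\ge\operatorname{vol}(P)/t\tag{2}$$

*can be divided into at most $C_1^\rho t$ classes, so that $|f-g|\le(1+g)/8$ on $P$ for any $f,g$ in one class.*

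**Proof.** Let $\Gamma\subset\mathbb R^\rho$ be the cone over $P\times\{1\}$. Its dual cone $\Gamma^*$ consists of the affine functions nonnegative on $P$. For interior points $z\in\Gamma^*$ and $w\in\Gamma$ put

$$\varphi(z)=\int_\Gamma e^{-\langle z,w\rangle}dw,\qquad \varphi^*(w)=\int_{\Gamma^*}e^{-\langle z,w\rangle}dz,$$

and write $[0,z]=\Gamma^*\cap(z-\Gamma^*)$ and $[0,w]=\Gamma\cap(w-\Gamma)$. We claim that

$$C^{-\rho}\le\varphi(z)\operatorname{vol}[0,z]\le C^\rho.\tag{3}$$

Let $D=\{w\in\Gamma:\langle z,w\rangle\le1\}$, so that $\varphi(z)=\rho!\operatorname{vol}D$. The symmetric body $E=2[0,z]-z$ has polar $E^\circ=\operatorname{conv}(D\cup-D)$, which lies between $D$ and $D-D$. The Rogers–Shephard inequality [14] gives $\operatorname{vol}(D-D)\le4^\rho\operatorname{vol}D$. The Santaló and Bourgain–Milman inequalities [15] state that $C^{-\rho}\le\rho!\operatorname{vol}E\operatorname{vol}E^\circ\le C^\rho$ for every symmetric convex body. This proves (3), and the same argument applies to $\varphi^*$.

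Write $\mathbf 1$ for the constant function. By Fubini's theorem and (3) for $\varphi^*$,

$$\begin{aligned}\int_{\mathbf 1+\Gamma^*}\varphi(z)^2dz&=\int_\Gamma\int_\Gamma e^{-\langle\mathbf 1,w+w'\rangle}\varphi^*(w+w')\,dw\,dw'\\&=\int_\Gamma e^{-\langle\mathbf 1,w\rangle}\varphi^*(w)\operatorname{vol}[0,w]\,dw\le C^\rho\varphi(\mathbf 1).\end{aligned}\tag{4}$$

Integration along rays gives $\varphi(z)=r!\int_Pz(x)^{-\rho}dx$. Hence (2) implies $\varphi(\mathbf 1+f)\ge3^{-\rho}\varphi(\mathbf 1)/t$. To each such $f$ attach the set

$$D_f=(\mathbf 1+f)+\tfrac1{20}[0,\mathbf 1+f]\subset\mathbf 1+\Gamma^*.$$

On $D_f$ we have $\varphi\ge(21/20)^{-\rho}\varphi(\mathbf 1+f)$. By (3), the integral of $\varphi^2$ over $D_f$ is therefore at least $C^{-\rho}\varphi(\mathbf 1)/t$. By (4), a maximal disjoint family of these sets has at most $C_1^\rho t$ members.

Assign each $f$ to a member that meets $D_f$. If $D_f$ meets $D_g$, each of $1+f$ and $1+g$ is at most $21/20$ times the other on $P$. Within one class the ratio is thus at most $(21/20)^2<9/8$ in either direction. $\square$

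## 2 Branch-and-bound algorithm

We may assume that $A\ne0$ and, after reducing the factorization, that $U$ has full column rank. In this section we append $-U$ to $U$. Then $A$ has $2n$ rows and its largest element is $|A|$. Let $P_0$ be the convex hull of the $u_i$.

### 2.1 Subdivision at one scale

Repeated use of Lemma 2 may produce $\varepsilon^{-\Theta(r)}$ blocks, which is too many. We therefore build a fresh subdivision of the whole matrix at each scale.

Suppose that column $j$ is described by an affine function $f_j$ with $0\le f_j\le M$ on $P_0$, where $M\ge1$. Call the position $(i,j)$ *critical* if $f_j(u_i)\le1$. Columns that cut off large caps can be grouped by Lemma 3. Any other column confines its critical rows to a much smaller volume, and this cannot happen many times in succession. The branching resembles the protocol of Babai, Frankl and Simon for set disjointness [16], with volume in place of the size of the ground set.

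Fix integers $k\ge1$ and $h\ge2$, and put $t=M^{r/k}$ and $N=\lceil h^{k+2}C_1^\rho t\rceil$.

**Algorithm 1.** *Given: functions $f_1,\dots,f_n$. Find: a partition of all positions into active, closed and residual blocks.* Start with the whole matrix at depth 0, and process each node $X\times Y$ as follows.

0. If the depth is $k$, declare the block *residual* and return.
1. Repeat $N$ times. Draw $g$ uniformly from $f_1,\dots,f_n$. Find norming rows for the vectors $(u_i,1)/(1+g(u_i))$, $i\in X$. Remove from $Y$ the set $Y_g$ of columns with $|f_j-g|\le(1+g)/8$ on these rows. Declare $\{i\in X:g(u_i)\le7\}\times Y_g$ *active* and $\{i\in X:g(u_i)>7\}\times Y_g$ *closed*.
2. Repeat $h$ times. Draw $j$ uniformly from $1,\dots,n$. If $j$ is still in $Y$, remove from $X$ the set $X_j=\{i\in X:f_j(u_i)\le1\}$ and, if $X_j$ is nonempty, process $X_j\times Y$ at the next depth.
3. Declare the remaining block $X\times Y$ *residual*.

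By Lemma 1, a column $j\in Y_g$ satisfies $|f_j-g|\le(1+g)/2$ on all rows of $X$. Consequently

$$0\le f_j\le11\ \text{ on active blocks},\qquad \frac{g-1}3\le f_j-1\le\frac{5(g-1)}3\ \text{ on closed blocks}.\tag{5}$$

**Lemma 4.** *Algorithm 1 makes at most $Q=C^\rho h^{2k+2}M^{r/k}$ blocks in $O(Qn)$ operations. The expected number of critical positions in residual blocks is at most $2(k+1)n^2/h$.*

**Proof.** There are at most $h^k$ nodes of depth less than $k$, and at most $h^k$ of depth $k$. Each makes at most $2N+1$ blocks in $O(C^\rho Nn)$ operations. This proves the first statement.

Fix a row at some node, and suppose that it has $pn$ critical positions in the columns left after step 1. It reaches step 3 with probability $(1-p)^h$, so its expected contribution is $np(1-p)^h\le n/h$. Each row visits at most $k$ such nodes. Hence step 3 contributes at most $2kn^2/h$ in total.

It remains to show that depth $k$ is reached with probability at most $1/h$. To a node attach the polytope

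$$P=\{x\in P_0:\ f_j(x)\le2\text{ for all columns }j\text{ on the path to the node}\}.$$

A row $u_i$ of the node has $f_j(u_i)\le1$ for these columns. Since $0\le f_j\le M$, the polytope $P$ contains $u_i+(P_0-u_i)/M$. Thus

$$\operatorname{vol}P\ge M^{-r}\operatorname{vol}P_0=t^{-k}\operatorname{vol}P_0.\tag{6}$$

Call a column *wide* at the node if its function satisfies (2). Branching on a column that is not wide divides the volume by more than $t$. By (6), every path to depth $k$ branches on a wide column.

The wide columns form at most $C_1^\rho t$ classes by Lemma 3. If step 1 draws a member of a class, no member of that class remains in $Y$. A class of $pn$ columns is missed with probability $(1-p)^N$, and $p(1-p)^N\le1/N$. So step 2 draws a remaining wide column with probability at most $hC_1^\rho t/N\le h^{-k-1}$. Summing over the possible nodes completes the proof. $\square$

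The volumes appear only in the proof; the algorithm never computes them.

### 2.2 Search for the maximal element

Residual blocks contain few critical positions, but we still have to locate the ones that matter. The subdivision from the preceding scale does this. The *record* is the largest element evaluated so far.

**Algorithm 2.** *Given: $U,V,\varepsilon$. Find: an element $\mu$ with $|A|\le(1+\varepsilon)\mu$.*

0. Scan the norming rows of $U$ and their negatives to find an element $\mu_0\ge|A|/4$ of $A$. Set $\eta=\mu_0$ and declare the whole matrix active.
1. Split the active blocks into pieces by Lemma 2 and evaluate one element of each piece. Let $\mu$ be the record. If $\eta\le\varepsilon\mu_0$, return $\mu$.
2. Discard the pieces whose evaluated element is below $\mu-\eta/3$. Keep the others.
3. Run Algorithm 1 with $M=14/\varepsilon$ and
$$f_j(x)=\frac{\mu+\eta/6-\langle x,v_j\rangle}{2\eta/3}.$$
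4. Evaluate all elements lying both in a kept piece and in a residual block. Take the new active blocks from step 3, replace $\eta$ by $2\eta/3$, and go to step 1.

**Theorem 1.** *Let $0<\varepsilon\le1/2$, and let $\lambda\ge1$ satisfy $\varepsilon^{-r}\le n^\lambda$. A randomized algorithm always finds an element of modulus at least $|A|/(1+\varepsilon)$, together with an $\varepsilon$-certificate. Its expected number of operations, and the expected cost of the certificate, are*

$$O\Big(\big(C^rn^{3/2}+r\lambda\,n^{2-1/(160\lambda)}\big)\log\frac1\varepsilon\Big).\tag{7}$$

**Proof.** We show that two statements hold on each entry to step 1:

- every active block has oscillation at most $11\eta$;
- every other position is covered by a block with a bound of order at most 5, at a level not above the record.

Initially they hold because $2|A|\le8\mu_0$. After step 1 they imply $|A|\le\mu+\eta/6$.

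Suppose that the evaluated element of a piece equals $\theta-d$, where $d\ge\eta/3$. Then $d/2\le\theta-a_{ij}\le3d/2$ on the piece, which is a bound of order 3 at level $\theta$. With $\theta=\mu$, this covers the pieces discarded in step 2. With $\theta=\mu+\eta/3\le(1+\varepsilon)\mu$, it covers all pieces at termination.

In step 3 the functions $f_j$ are nonnegative on $P_0$. Their numerators are at most $9\mu_0$ and $\eta>\varepsilon\mu_0$, so $f_j\le14/\varepsilon$. By (5), the new active blocks have oscillation at most $11(2\eta/3)$, and the closed blocks have bounds of order 5 at level $\mu-\eta/2$. A position in a residual block was covered earlier, or lies in a discarded piece, or is evaluated in step 4. This proves both statements and the correctness of the result.

All elements of a kept piece are at least $\mu-\eta/2$, so their positions are critical. Kept pieces are disjoint, and so are residual blocks. By Lemma 4, step 4 evaluates at most $2(k+1)n^2/h$ elements on average. Intersecting every piece with every residual block takes $O(C^\rho Q^2n)$ operations. One pass through steps 1–4, and its share of the certificate, therefore cost on average

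$$O\big(C^rh^{4k+4}\varepsilon^{-2r/k}\,n+rkn^2/h\big).$$

There are $O(\log(1/\varepsilon))$ passes. Choose $k=\lceil8\lambda\rceil$ and $h=\lfloor n^{1/(16(k+1))}\rfloor$. Then $h^{4k+4}$ and $\varepsilon^{-2r/k}$ are each at most $n^{1/4}$, and $k+1\le10\lambda$. This gives (7) when $h\ge2$. If $h=1$, direct comparison of all elements already satisfies (7). $\square$

In particular, there is an absolute $c>0$ such that a fixed power of $n$ is saved whenever $r\le c\log n$ and $r\log(1/\varepsilon)=O(\log n)$. If the elements of $A$ are integers of modulus at most $H$, the choice $\varepsilon=1/(2H)$ gives the exact maximum.

## 3 Lower bound

### 3.1 A matrix with many maximal elements

We need a matrix with small integer elements whose maximum is attained very often, but never on a whole square block of order $2r$. We construct it in the form $M-F$.

**Lemma 5.** *Let $n$ exceed an absolute constant, $r\le(\log n)^{2/3}$ and $132\le\lambda\le\sqrt r$. There are an integer $M$ with $(10r)^4<M\le n^{\lambda/(2r)}$ and an $n\times n$ integer matrix $F$ such that:*

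- *$0\le F\le M$ and $\operatorname{rank}F\le r-1$;*
- *$F$ has at least $\frac12n^{2-1188/\lambda}$ zeros;*
- *$F$ has no zero submatrix of size $2r\times2r$.*

**Proof.** Let $k$ be the largest even integer not above $\lambda/66$, so that $k\ge\lambda/132$. Put $m=\lfloor(r-1)/k^2\rfloor$ and $d=mk$. Then $100<r/(2k)\le d\le r$. For large $n$,

$$n^{1/d}\ge\exp\big((\log n)^{1/3}\big)\ge256r^2.\tag{8}$$

Choose an odd integer $q=2L+1$ between $n^{4/d}$ and $2n^{4/d}$. Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from $\{-L,\dots,L\}^d$. Cut each vector into $m$ parts of length $k$, and set

$$F_{ij}=\sum_{l=1}^m\big\langle x_i^{(l)},y_j^{(l)}\big\rangle^2,\qquad M=rq^4.$$

Each square is a matrix of rank at most $k^2$, so $\operatorname{rank}F\le r-1$. Also $F\le mk^2L^4\le M$. By (8), $M>(10r)^4$ and

$$M^2\le256r^2n^{32/d}\le n^{33/d}\le n^{66k/r}\le n^{\lambda/r}.$$

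Each inner product is the sum of two independent copies of a symmetric random variable with at most $kL^2+1$ values. By the Cauchy–Schwarz inequality, it vanishes with probability at least $1/(kL^2+1)\ge n^{-9/d}$. The $m$ parts are independent, so

$$p:=\Pr(F_{ij}=0)\ge n^{-9/k}\ge n^{-1188/\lambda}.$$

Suppose that $F$ has a zero submatrix of size $2d\times2d$. The corresponding $x_i$ and $y_j$ span orthogonal subspaces of $\mathbb R^d$, so one of the two spans has dimension at most $d/2$. At least $3d/2$ of its $2d$ vectors then lie in the span of their predecessors.

A subspace of dimension at most $d/2$ contains at most $q^{d/2}$ grid points. It therefore contains a new random point with probability at most $q^{-d/2}\le n^{-2}$. Hence such a zero submatrix exists with probability at most

$$2\,n^{2d}\,2^{2d}\,n^{-3d}=2(4/n)^d\le p/2.$$

The expected number of zeros is $pn^2$, and the outcomes with such a submatrix contribute at most half of it. Some other outcome has at least $pn^2/2$ zeros. $\square$

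### 3.2 Cost of a certificate

A certificate may overestimate the maximum. We now show that this freedom does not let a block hold many maximal elements.

**Lemma 6.** *Let $F$ be an integer matrix with $0\le F\le M$ and no $s\times s$ zero submatrix, where $M>\max(K^4,10)$. Suppose that a block $X\times Y$ of $A=M-F$ has a bound of order $K$, or an ellipsoidal bound, at a level $\theta\le M+1/M$. Then $F$ has at most $5^Ks(|X|+|Y|)$ zeros in this block.*

**Proof.** We may assume that the block contains a zero, so that $\theta\ge M$. The difference $\theta-a_{ij}$ is then at most $1/M$ at the zeros of $F$, at least 1 elsewhere, and at most $2M$ everywhere.

*Bounds of order $K$.* Drop zero terms of $S$ and scale the others so that $\max_i\alpha_t(i)=1$. Then $\beta_t\le2M$. Divide $[0,1]$ into five intervals by the points $M^{-2},M^{-3/2},M^{-1},M^{-1/2}$. Say that two rows have the same type if, for every $t$, their values of $\alpha_t$ lie in the same interval. There are at most $5^K$ types.

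Let $i$ and $i'$ have the same type, and let $F_{ij}=0$. For every $t$, either $\alpha_t(i')\le M^{-2}$ or $\alpha_t(i')\le M^{1/2}\alpha_t(i)$. In both cases $\alpha_t(i')\beta_t(j)\le M^{-1/2}$. Hence $\theta-a_{i'j}\le K^2M^{-1/2}<1$, and so $F_{i'j}=0$.

Thus the zeros in the rows of one type fill a submatrix. One of its sides is shorter than $s$, so it has at most $s(|X|+|Y|)$ elements.

*Ellipsoidal bounds.* Write the ellipsoid as $\{c+Tx:\|x\|_2\le1\}$, and let $u_i=c+Tx_i$ with $\|x_i\|_2\le1$. Let $T^Tv_j=w_jy_j$, where $w_j\ge0$ and $\|y_j\|_2=1$. Put $\hat x_i=(x_i,\sqrt{1-\|x_i\|_2^2})$ and $\hat y_j=(y_j,0)$. Then

$$\theta-a_{ij}=b_j+\tfrac12w_j\|\hat x_i-\hat y_j\|_2^2,\qquad b_j=\theta-\langle c,v_j\rangle-w_j\ge0.$$

Set $R_j=\sqrt{2/(Mw_j)}$, which may be infinite. If $F_{ij}=0$, then $b_j\le1/M$ and $\hat x_i$ is within $R_j$ of $\hat y_j$. In that case every row within $3R_j$ of $\hat y_j$ also has a zero in column $j$, because $10/M<1$.

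Now delete rows and columns as follows. Take a remaining column $j$ with the least $R_j$, and let $Z$ be the set of remaining rows where it vanishes. If $|Z|<s$, delete this column. Otherwise, by the triangle inequality, any remaining column that vanishes in one row of $Z$ vanishes in all of them. There are fewer than $s$ such columns, and we delete the rows of $Z$. Each deleted row or column removes fewer than $s$ zeros, which gives the bound. $\square$

**Theorem 2.** *Let $n$ exceed an absolute constant, $r\le(\log n)^{2/3}$, $1\le\lambda\le\sqrt r$ and $\varepsilon=n^{-\lambda/r}$. Then*

$$n^{2-1300/\lambda}\le W(n,r,\varepsilon)\le n^{2-1/(200\lambda)}.$$

*The upper bound also holds for the expected number of operations in Theorem 1.*

**Proof.** In this range $C^r=n^{o(1)}$, and $n^{1/(800\lambda)}$ grows faster than any power of $\log n$. So the upper bound follows from (7).

Every certificate costs at least $n$, which proves the lower bound for $\lambda<132$. For $\lambda\ge132$, take $A=M-F$ from Lemma 5. It has rank at most $r$, and $|A|=M$. Since $\varepsilon\le M^{-2}$, every level in an $\varepsilon$-certificate is at most $M+1/M$.

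The blocks must cover all zeros of $F$. By Lemma 6 with $K=10r$ and $s=2r$, their cost is at least

$$\frac{n^{2-1188/\lambda}}{4r\,5^{10r}}.$$

Finally, $r\lambda\le r^{3/2}\le\log n$, so $4r\,5^{10r}\le e^{18r}\le n^{18/\lambda}$. $\square$

By interpolating the columns of $U$ and $V$, the example becomes the table of values of a sum of $r$ separable polynomials. The lower bound therefore applies to the maximization of bivariate functions on a grid, as considered in [1].

## 4 Conclusion and future work

For $r\le(\log n)^{2/3}$ and $n^{-1/\sqrt r}\le\varepsilon\le n^{-1/r}$, the best worst-case saving of branch and bound in our model is a factor

$$\exp\Big(\Theta\Big(\frac{\log^2n}{r\log(1/\varepsilon)}\Big)\Big).$$

Random sampling and `maxvol` on tensor powers achieve it. Boxes, ellipsoids and a better choice of subdomains can improve only the constant in the exponent. Our constants are large, and we make no claim about the practical speed of the algorithm.

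For $\varepsilon<n^{-1/\sqrt r}$ the lower bound $n^{2-1300/\sqrt r}$ remains valid, but Theorem 1 no longer matches it. We leave open whether $2-\Theta(1/\sqrt r)$ is the true exponent of branch and bound for all smaller $\varepsilon$.
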